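# Vertices of Every Large Rank in the Second-Order Semidefinite Relaxation of Binary Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spectrahedron of the second-order moment relaxation of binary quadratic programming in $d$ variables. The solver STRIDE of Yang, Liang, Carlone and Toh moves between its rank-one vertices. We ask whether it has any other vertices, that is, points with a full-dimensional normal cone. At first order there are none, by a theorem of Laurent and Poljak. We prove that at second order almost every vertex has rank greater than one. We construct an explicit vertex of rank $40$ for every $d\ge 51$, vertices of every rank between an absolute constant and $d/2$, and at least $d^{(1-o(1))d}$ vertices in total. Each of them is the unique solution of the relaxation for an open set of quadratic objectives. Each is also isolated in the Burer–Monteiro factorization of the same rank. At all these ranks, the factorization therefore has a spurious local minimum for *every* nonconstant objective, although generically it has none at ranks two to five.

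**Keywords** Semidefinite programming · Moment relaxation · Vertices of spectrahedra · Burer–Monteiro factorization · Hadamard matrices

## 1 Introduction

Let $p$ be a polynomial of degree at most two in $x\in\mathbb R^d$, and consider the binary quadratic program
$$p^\star=\min\{p(x)\mid x_i^2=1,\ i=1,\dots,d\}.\tag{BQP}$$
This paper studies the corners of its second-order semidefinite relaxation and their effect on algorithms.

**The Second-Order Relaxation.** Homogenize with a variable $x_0$, and let $[x]_2$ list the $n=\binom{d+2}{2}$ monomials $x_ix_j$, $0\le i\le j\le d$. The second level of Lasserre's hierarchy [12] replaces $[x]_2[x]_2^{\mathsf T}$ by $X=L([x]_2[x]_2^{\mathsf T})$, where $L$ is a linear functional on quartic forms such that
$$L(x_0^4)=1,\qquad L\big((x_i^2-x_0^2)f\big)=0,\qquad L(f^2)\ge0\tag{1}$$
for all $i$ and all quadratic forms $f$. These matrices form a spectrahedron $\mathcal F_d=\{X\mid \mathcal A(X)=b,\ X\succeq0\}$. With a cost matrix $C$ representing $p$, the relaxation is
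$$\min\{\langle C,X\rangle\mid X\in\mathcal F_d\}.\tag{P}$$
It is *tight* if its value is $p^\star$.

A point of $\mathcal F_d$ is a *vertex* if its normal cone has nonempty interior, that is, if it solves (P) for an open set of matrices $C$. The $2^d$ points of the cube lift to the vertices of rank one. Yang, Liang, Carlone and Toh [18] built their solver STRIDE around these vertices. It interleaves projected gradient steps with jumps to rank-one vertices found by local search, and it solved random instances with $d$ up to $60$. Their method suggests a question that we have not found in the literature: *does every vertex of $\mathcal F_d$ have rank one?*

**Earlier Work on Vertices and Low-Rank Methods.** For the first-order relaxation, whose feasible set is the elliptope, Laurent and Poljak [13] proved that the answer is yes. De Carli Silva and Tunçel [6] extended their theorem to several related spectrahedra. At second order, extreme points of higher rank exist because (P) is not always tight, but an extreme point need not be a vertex. Bandeira and Kunisky [1] studied the projection of $\mathcal F_d$ onto the moments of degree two, called the degree 4 elliptope. They showed that the only extreme points of the elliptope that it contains have rank one. Recently, Kang [10] analyzed first-order methods near rank-one solutions of Boolean moment relaxations.

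An alternative to solving (P) is the Burer–Monteiro factorization [5]
$$\min\{\langle C,VV^{\mathsf T}\rangle\mid \mathcal A(VV^{\mathsf T})=b,\ V\in\mathbb R^{n\times r}\}.\tag{BM}$$
At first order its feasible set is connected for $r\ge2$. Spurious local minima are then absent for generic costs once $r(r+1)/2>d+1$ [4], and occur for specially constructed costs [14, 16]. At higher orders, the authors of [18] doubted the approach because a constraint qualification fails, but rank-adaptive variants have since performed well [17].

**Our Contribution.** We answer the question negatively. There is an absolute constant $r_0$ such that $\mathcal F_d$ has a vertex of rank $r$ whenever
$$r=40\ \text{ and }\ d\ge51,\qquad\text{or}\qquad r_0\le r\le d/2.\tag{2}$$
The proportion of vertices that have rank one is at most $d^{-(1-o(1))d}$. Our vertices are exposed by open sets of quadratic objectives, so the Laurent–Poljak theorem also fails for the degree 4 elliptope. Under (2), and for every nonconstant $p$, they give a local minimum of (BM) that is no better than a random point of the cube. This includes all instances on which (P) is tight with a unique solution.

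### 1.1 An Example with 51 Variables

The projective plane of order three has point set $\mathbb Z_{13}$, and its lines are the 13 translates of $\{0,1,3,9\}$.

**The Instance.** Take a binary variable $z_a$ for each point. For each line $\{a,b,c,e\}$, take three more binary variables $x_i$, one for each of the forms
$$w_i(z)=\tfrac12(z_a+z_b+z_c+z_e),\quad \tfrac12(z_a-z_b+z_c-z_e),\quad \tfrac12(z_a-z_b-z_c+z_e).$$
Let $p_0=\sum_i(x_i-w_i(z))^2$. Fixing $z_0=x_0=1$ leaves $d=51$ variables.

Each form equals $\pm1$ exactly when $z_az_bz_cz_e=-1$. This cannot hold on all 13 lines, because every point lies on four lines and so the 13 products multiply to $1$. Hence $p^\star>0$.

**A Solution of Rank 40.** The relaxation misses this contradiction. Reduce quartic monomials in $z$ using $z_a^2=1$. Assign the value $1$ to the empty monomial, $-1$ to each line, and $0$ to all others. The 78 products $z_az_b$ then fall into 39 mutually orthogonal pairs with $z_az_b=-z_cz_e$, so the moment matrix is positive semidefinite of rank $1+39$. Substituting $x_i=w_i(z)$ gives a point $\bar X\in\mathcal F_{51}$ of rank $40$ and cost zero.

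**Frustration.** The relation $z_0z_1=-z_3z_9$ gives $z_0z_1z_8=-z_8z_9z_3$, and $\{8,9,3\}=\{0,1,8\}+8$. Thirteen such steps give $z_0z_1z_8=-z_0z_1z_8$. Collineations act transitively on noncollinear triples, so the relations force every noncollinear product $z_az_bz_c$ to vanish.

The example raises three questions.

*Question 1.* Does this vanishing make $\bar X$ a vertex?

*Question 2.* Which other ranks occur, and how many vertices are there?

*Question 3.* How do such vertices affect algorithms?

Section 2 answers Question 1 for a general class of finite geometries. Section 3 addresses Question 2, and Section 4 addresses Question 3. The two longer proofs are in the appendices. Two ingredients are borrowed. Pseudo-moments built from inconsistent parity constraints go back to Grigoriev [9] and Schoenebeck [15]. The fact that linear relations among binary variables force further quadratic relations underlies [1, Theorem 2.17].

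**Notation.** We write $\mathbb R[x]_k$ for the forms of degree $k$ in $x_0,\dots,x_d$, and similarly $\mathbb R[z]_k$. The product of two spaces of forms is the span of the pairwise products. We set $\mathcal I_2=\operatorname{span}\{x_i^2-x_j^2\}$ and $\mathcal I_4=\mathcal I_2\cdot\mathbb R[x]_2$. Matrix norms are Frobenius norms, and $J$ is the all-ones matrix. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows.

## 2 Vertices from Hadamard Systems

In this section we generalize the example and prove that the resulting moment matrix is a vertex.

**Definition 1.** A *Hadamard system* consists of:

- points $0,\dots,N-1$;
- two or more sets of at least two points, called *lines*, such that any two points lie on exactly one line;
- for each line $\Lambda$, a Hadamard matrix $H_\Lambda$ with columns indexed by $\Lambda$.

If $|\Lambda|=4$, we require $H_\Lambda=(J-2I)D_\Lambda$ with $D_\Lambda$ a diagonal sign matrix. The *rank* of the system is $r=1+\sum_\Lambda(|\Lambda|-1)$. A *triangle* is a set of three noncollinear points.

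Fix a line $\Lambda$ with $q$ points, and extend the rows $h_1,\dots,h_q$ of $H_\Lambda$ by zeros to $\mathbb R^N$. Define the linear forms
$$\pi_k=\frac{\langle h_k,z\rangle}{q},\qquad \lambda_s=\sum_{k=1}^q s_k\pi_k\quad(s\in\{\pm1\}^q).$$
Then $\pi_k(h_l)=\delta_{kl}$, and $\lambda_s=z_a$ when $s$ is column $a$ of $H_\Lambda$. The products $\pi_i\pi_j$, $i\ne j$, span the quadratic forms in the variables of $\Lambda$ that vanish at all the rows. Let $\mathcal K$ be the span of these products over all lines.

**Definition 2.** The system is *frustrated* if $z_az_bz_c\in\mathcal K\cdot\mathbb R[z]_1$ for every triangle $\{a,b,c\}$.

Write $\lambda_\emptyset$, $\lambda_i$ and $\lambda_{ij}$ for the forms $\lambda_s$ in which $s$ is negative exactly on $\emptyset$, $\{i\}$ and $\{i,j\}$. The *Boolean forms* of the system are the $z_a$ together with all $\lambda_\emptyset,\lambda_i,\lambda_{ij}$ on lines with $q\ge4$, except that we omit $\lambda_{12}$ and $\lambda_{34}$ when $q=4$. Up to sign, a line of size four contributes three forms besides its coordinates. For $D_\Lambda=I$ they are the forms of Section 1.1.

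A *labeling* is a list $w_0,\dots,w_d$ of signed Boolean forms such that $w_a=z_a$ for $a<N$ and every Boolean form appears up to sign. Repetitions are allowed. We identify $z_a$ with $x_a$ for $a<N$.

Define a functional $\ell$ on $\mathbb R[z]_4$ as follows. A monomial whose variables lie on a line $\Lambda$ is sent to its average over the rows of $H_\Lambda$. Every other monomial is sent to zero. Given a labeling, put
$$\bar L(g)=\ell\big(g(w_0,\dots,w_d)\big),\qquad \bar X=\bar L([x]_2[x]_2^{\mathsf T}).$$

**Lemma 1.** *We have $\mathcal K=\operatorname{span}\{w_i^2-w_j^2\}$, and $\ell$ vanishes on $\mathcal K\cdot\mathbb R[z]_2$. Moreover, $\bar X\in\mathcal F_d$ and $\operatorname{rank}\bar X=r$.*

*Proof.* On each line, all differences $\lambda_s^2-\lambda_{s'}^2$ vanish at the rows. Since any two points share a line, $w_i^2-w_j^2\in\mathcal K$. Conversely, if $q=2$ then $\pi_1\pi_2=\pm(z_a^2-z_b^2)/4$. If $q\ge4$, then
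$$8\pi_i\pi_j=\lambda_\emptyset^2-\lambda_i^2-\lambda_j^2+\lambda_{ij}^2,\qquad 4\sum_{j\ne i}\pi_i\pi_j=\lambda_\emptyset^2-\lambda_i^2 .$$
The second identity recovers the two products whose forms are omitted when $q=4$.

Write a quadratic form as $f=\sum_ac_az_a^2+\sum_\Lambda f_\Lambda$, where $f_\Lambda$ is squarefree in the variables of $\Lambda$. The columns of $H_\Lambda$ are orthogonal, so $\ell(z_a^2z_bz_c)=\delta_{bc}$. Also $\ell(f_\Lambda f_{\Lambda'})=0$ for distinct lines. Hence
$$\ell(f^2)=\Big(\sum_ac_a\Big)^2+\sum_\Lambda\frac1{|\Lambda|}\sum_{h\text{ row of }H_\Lambda}f_\Lambda(h)^2\ \ge 0.\tag{3}$$
For $f=\pi_i\pi_j$ with $i\ne j$, we have $\sum_ac_a=\langle h_i,h_j\rangle/q^2=0$ and $f_\Lambda(h_k)=f(h_k)=0$. Thus $\ell(f^2)=0$, and by Cauchy–Schwarz $\ell$ vanishes on $\mathcal K\cdot\mathbb R[z]_2$. It follows that $\bar L$ satisfies (1).

The image of $f_\Lambda\mapsto(f_\Lambda(h_k))_k$ is orthogonal to the all-ones vector. For fixed $a\in\Lambda$, it contains the $q-1$ mutually orthogonal images of the products $z_az_b$. So the quadratic form (3) has rank $r$. The substitution $x=w(z)$ maps $\mathbb R[x]_2$ onto $\mathbb R[z]_2$, so $\bar X$ has rank $r$ as well. ∎

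The key algebraic fact is that *products* of the linear relations satisfied by $\bar L$ already determine it. Put $u_i=x_i-w_i(z)$ and $\mathcal U=\operatorname{span}\{u_ix_k\}$.

**Theorem 1.** *For every labeling of a frustrated Hadamard system,*
$$\ker\bar L=\mathcal U\cdot\mathcal U+\mathcal I_4 .$$

Appendix A contains the proof. The theorem answers Question 1 in the following quantitative form.

**Theorem 2.** *For every labeling of a frustrated Hadamard system, the quadratic $p_0=\sum_iu_i^2$ has a cost matrix $C_0\succeq0$ with $C_0\bar X=0$, and there is $\mu>0$ such that*
$$\langle C_0,X\rangle\ge\mu\|X-\bar X\|\qquad\text{for all }X\in\mathcal F_d.\tag{4}$$
*Hence $\bar X$ is the unique solution of* (P) *whenever $\|C-C_0\|<\mu$, and $\bar X$ is a vertex.*

*Proof.* Let $g_{ik}$ be the coefficient vector of $u_ix_k$, and set $C_0=\frac1{d+1}\sum_{i,k}g_{ik}g_{ik}^{\mathsf T}$. Then $C_0\succeq0$ and $C_0\bar X=0$. If $X\in\mathcal F_d$ has functional $L$, then $\langle C_0,X\rangle=\sum_iL(x_0^2u_i^2)$, so $C_0$ represents $p_0$. By (1),
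$$|L(u_ix_k\cdot u_jx_l)|\le\tfrac12L(x_0^2u_i^2)+\tfrac12L(x_0^2u_j^2)\le\langle C_0,X\rangle.\tag{5}$$
Each entry of $X-\bar X$ equals $L(g-\bar L(g)x_0^4)$ for a quartic monomial $g$. By Theorem 1, this is a linear combination of the quantities bounded in (5), with coefficients independent of $X$. This proves (4). Finally,
$$\langle C,X-\bar X\rangle\ge(\mu-\|C-C_0\|)\,\|X-\bar X\|.\qquad∎$$

The submatrix $(\bar L(x_0^2x_ix_j))_{i,j}$ is the Gram matrix of the coefficient vectors of the $w_i$, so it has rank $N$. It is optimal for every quadratic objective near $p_0$. It is therefore a vertex of the degree 4 elliptope that is not a cut matrix.

## 3 Vertices of Every Large Rank

The plane of Section 1.1, with every $D_\Lambda=I$, is a frustrated system of rank $40$ with $52$ Boolean forms up to sign. To reach other ranks, we need systems whose size can be adjusted finely.

**Theorem 3.** *There is a constant $r_0$ such that every $r\ge r_0$ is the rank of a frustrated Hadamard system whose number $M$ of Boolean forms, counted up to sign, satisfies $r/2\le M\le2r$.*

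The systems are built in Appendix B. Each has four long lines, joined by lines of size two and by randomly signed lines of size four. The length of the long lines fixes $r$ modulo three, and the number of lines of size two then fixes $r$ exactly.

**Corollary 1.** *If $(r,d)$ satisfies* (2), *then $\mathcal F_d$ has a vertex of rank $r$ as in Theorem 2. As $d\to\infty$, the set $\mathcal F_d$ has at least $d^{(1-o(1))d}$ vertices, of which only $2^d$ have rank one.*

*Proof.* A labeling exists whenever $d+1\ge M$. This gives the first claim.

For the second, take $r=\lfloor d/\log d\rfloor$. Fix $M$ entries of a labeling so that all Boolean forms appear, and choose the others freely. Different labelings give different vertices, because $\bar L(x_0^2x_ix_a)$ is the coefficient of $z_a$ in $w_i$. We obtain $(2M)^{d+1-M}\ge r^{d-2r}=d^{(1-o(1))d}$ vertices. ∎

## 4 Consequences for Algorithms

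### 4.1 Projected gradient descent

STRIDE is built on the iteration $X^k=\Pi_{\mathcal F_d}(X^{k-1}-\sigma_kC)$ with nondecreasing steps $\sigma_k>0$. The classical finite termination argument for sharp minima [8] applies to our vertices.

**Corollary 2.** *Under* (2), *there are a matrix $\bar X$ of rank $r$ and a nonempty open set of quadratics $p$ for which this iteration reaches $\bar X$ in finitely many steps from any starting point. The relaxation is not tight for any of these $p$.*

*Proof.* Every $p$ near $p_0$ has a cost matrix with $\|C-C_0\|\le\mu/2$. Put $\Delta_k=\|X^k-\bar X\|$. Theorem 2 and the optimality condition of the projection give
$$\tfrac12\sigma_k\mu\Delta_k\le\sigma_k\langle C,X^k-\bar X\rangle\le\langle X^{k-1}-X^k,X^k-\bar X\rangle\le(\Delta_{k-1}-\Delta_k)\Delta_k .$$
Thus $\Delta_k\le\max\{0,\Delta_{k-1}-\sigma_k\mu/2\}$. A tight relaxation would have a rank-one solution, whereas $\bar X$ is the only solution. ∎

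This is consistent with the guarantees in [18]. It shows that finite termination at a solution that is unchanged by perturbing $p$ does not imply tightness. At first order it does, by [13].

### 4.2 Burer–Monteiro factorization

**Theorem 4.** *Let $(r,d)$ satisfy* (2), *and let $p$ be nonconstant on $\{\pm1\}^d$. Then* (BM) *has a feasible point $\bar V$ with the following properties.*

1. *Every feasible point near $\bar V$ equals $\bar VO$ for an orthogonal matrix $O$. In particular, $\bar V$ is a local minimizer.*
2. *$\bar V$ is a KKT point: $(C-\mathcal A^*y)\bar V=0$ for some $y$.*
3. *Its cost is at least the mean of $p$ over the cube, so it is not a global minimizer.*

*Proof.* Let $\bar X=\bar V\bar V^{\mathsf T}$ be the vertex from Corollary 1. We first prove properties 1 and 2 for an arbitrary $C$.

Let $X\in\mathcal F_d$ have rank at most $r$ and be close to $\bar X$. In an orthonormal basis adapted to the range and kernel of $\bar X$, write
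$$X=\begin{bmatrix}A&B\\B^{\mathsf T}&G\end{bmatrix}.$$
The $r\times r$ block $A$ is invertible with bounded inverse, so the rank bound forces $G=B^{\mathsf T}A^{-1}B$. Since $C_0\bar X=0$, the matrix $C_0$ is supported on the lower right block. By (4),
$$\mu\|X-\bar X\|\le\langle C_0,X\rangle=O(\|X-\bar X\|^2).$$
Hence $X=\bar X$, which proves property 1.

Let $g=[x]_2^{\mathsf T}C[x]_2$. By Theorem 1, $g-\bar L(g)x_0^4$ is congruent modulo $\mathcal I_4$ to $[x]_2^{\mathsf T}S[x]_2$ for a symmetric $S$ with $S\bar X=0$. Then $\langle C-S,\cdot\rangle$ is constant on the affine space $\mathcal A(X)=b$. So $C-S=\mathcal A^*y$ for some $y$, which proves property 2.

The $2^d$ sign changes of $x_1,\dots,x_d$ are symmetries of $\mathcal F_d$. Every image of $\bar X$ under them therefore has properties 1 and 2 for every $C$. The average of these images is the moment matrix of the uniform distribution on the cube. Some image thus has cost at least the mean of $p$. This mean exceeds $p^\star$, a value that is attained in (BM). ∎

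Small ranks behave in the opposite way. Blekherman [3] proved the following about the cone of functionals on quartic forms that are nonnegative on squares: each extreme ray either is spanned by a point evaluation or has a moment matrix of rank at least six. The next statement is a direct consequence.

**Proposition 1.** *If $2\le r\le5$ and $p$ takes distinct values on the cube, then every local minimizer of* (BM) *is global.*

*Proof.* Let $V$ be a local minimizer and $X=VV^{\mathsf T}$. Then $X$ is locally optimal among the points of $\mathcal F_d$ of rank at most $r$. Indeed, if $V_tV_t^{\mathsf T}\to X$, a subsequence of $V_t$ tends to some $VO$, and then $V_tO^{\mathsf T}\to V$.

By Blekherman's theorem, the functional $L$ of $X$ is a sum of point evaluations. Since $L((x_i^2-x_0^2)^2)=0$, the matrix $X$ is a convex combination of rank-one vertices. Shifting weight to the cheapest of them does not raise the rank, so $X$ has rank one. The segment from $X$ to the best rank-one vertex has rank at most two, so $X$ is that vertex. The argument applies in particular to a global minimizer. ∎

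## 5 Concluding Remarks

We have shown that the rank-one vertices of the second-order Boolean moment spectrahedron are a vanishing minority of its vertices. Vertices of higher rank appear at sizes already solved in practice, and quadratic objectives expose them. They also make the Burer–Monteiro landscape nonmonotone in the rank. For $d\ge51$, rank $5$ is generically free of spurious local minima, while rank $40$ has one for every nonconstant objective. Theorem 4 concerns a fixed rank. It does not bound basins of attraction or rule out methods that increase the rank.

Several questions remain open. Our constant $r_0$ is very large, and we have not computed it. As $d$ varies, the smallest rank above one of a vertex lies between $6$ and $40$. We do not know whether vertices of rank proportional to $n$ exist, and our proofs do not cover relaxations of order three or more.

## Appendix A Proof of Theorem 1

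Clearly $\bar L$ vanishes on $\mathcal U\cdot\mathcal U+\mathcal I_4$. Let $L$ be any linear functional that vanishes on this space. We show that $L=L(x_0^4)\bar L$.

Since $w_i^2=x_i^2-u_i(x_i+w_i)$, Lemma 1 gives $\mathcal K\subseteq\mathcal U+\mathcal I_2$. Hence $L$ also vanishes on $\mathcal U\cdot\mathcal K$ and $\mathcal K\cdot\mathcal K$. Below, $\equiv$ denotes congruence modulo the ideal generated by $\mathcal K$.

**Step A: each relation $u_i$ acts as a linear form.** We claim that
$$\mathbb R[z]_3=z_0^2\,\mathbb R[z]_1+\mathcal K\cdot\mathbb R[z]_1.\tag{6}$$
Triangle monomials lie in the second summand by frustration. Any other cubic monomial lives on a line, so it is congruent to a combination of the cubes $\pi_k^3$ of that line. For a point $a$ of the line, $\pi_k^3\equiv\pi_kz_a^2\equiv\pi_kz_0^2$. This proves (6).

Put $\phi_i=\sum_aL(u_iz_0^2z_a)z_a$. The functionals $g\mapsto L(u_ig)$ and $g\mapsto\ell(\phi_ig)$ agree on the first summand of (6) and vanish on the second. Therefore
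$$L(u_ig)=\ell(\phi_ig)\qquad(g\in\mathbb R[z]_3).\tag{7}$$
Expanding $x_i^2=w_i^2+2u_iw_i+u_i^2$ in the identity $L(x_i^2f)=L(z_0^2f)$ gives
$$L(w_i^2f)+2\ell(w_i\phi_if)=L(z_0^2f)\qquad(f\in\mathbb R[z]_2).\tag{8}$$

Suppose that $w_i=\pm w_j$, and put $\psi=\phi_i\mp\phi_j$. Subtracting the two instances of (8) with $f=w_i\psi$ gives $0=\ell(w_i^2\psi^2)=\ell(z_0^2\psi^2)$. The last quantity is the sum of the squared coefficients of $\psi$, so $\psi=0$. Thus $\phi_i$ depends only on the form $w_i$ and changes sign with it. It vanishes when $w_i=z_a$, because $u_a=0$.

Now fix a line $\Lambda$ with $q\ge4$ points. Let $\mathcal S$ be the set of sign vectors $s$ for which $\lambda_s$ is a Boolean form, and write $\phi_s$ for the linear form attached to $\lambda_s$. Equation (8) becomes
$$\sum_{i\ne j}s_is_jL(\pi_i\pi_jf)+2\ell(\lambda_s\phi_sf)=c(f)\qquad(s\in\mathcal S),\tag{9}$$
where the sum is over ordered pairs and $c(f)$ does not depend on $s$.

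The columns of $H_\Lambda$ belong to $\mathcal S$, form a basis of $\mathbb R^q$, and have $\phi_s=0$. So a component of $\phi_s$ vanishes on all of $\mathcal S$ once it is known to be a linear function of $s$.

**Step B: components on $\Lambda$.** Take $f=\pi_k^2$ in (9). For distinct $i,j,k$, we have $\pi_i\pi_j\pi_k^2\in\mathcal K\cdot\mathcal K$, so these terms vanish. By the definition of $\ell$,
$$\ell(\lambda_s\phi_s\pi_k^2)=s_k\,\ell(\pi_k^3\phi_s)=s_k\phi_s(h_k)/q.$$
Multiplying (9) by $s_k$ yields
$$\tfrac2q\,\phi_s(h_k)=c(\pi_k^2)\,s_k-2\sum_{j\ne k}s_jL(\pi_j\pi_k^3).$$
This is linear in $s$, so $\phi_s(h_k)=0$ for all $k$. Hence $\phi_s$ involves no variable of $\Lambda$.

**Step C: components off $\Lambda$.** Fix a point $e\notin\Lambda$, and let $t_s$ be $-2/q$ times the coefficient of $z_e$ in $\phi_s$. Polarizing (3) gives $\ell(\pi_k^2z_az_e)=\delta_{ae}/q$. With $f=\pi_kz_e$, equation (9) reads
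$$\sum_{i\ne j}T_{ijk}\,s_is_j=t_ss_k+c_k\qquad(s\in\mathcal S,\ 1\le k\le q),\tag{10}$$
where $c_k=c(\pi_kz_e)$, and $T_{ijk}=L(\pi_i\pi_j\pi_kz_e)$ is symmetric in its indices.

Suppose that $\lambda_{ij}$ is a Boolean form. Take the alternating sum of (10) over the sign vectors indexed by $\emptyset,\{i\},\{j\},\{i,j\}$. For $k\notin\{i,j\}$ and for $k=i$, respectively, this gives
$$8T_{ijk}=t_\emptyset-t_i-t_j+t_{ij},\qquad 8T_{iji}=t_\emptyset+t_i-t_j-t_{ij}.\tag{11}$$
By the first identity, $T_{ijk}$ does not depend on $k\notin\{i,j\}$. By symmetry, all entries with three distinct indices then have a common value $\tau$. When $q=4$, the pairs $\{1,3\},\{1,4\},\{2,3\}$ suffice for this conclusion.

Adding the identities (11) for $(i,j)=(1,3)$ gives
$$t_\emptyset-t_3=4(\tau+T_{131}).$$
On the other hand, subtracting the instances of (10) for $\emptyset$ and $\{3\}$, with $k=1$, gives
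$$t_\emptyset-t_3=4\sum_{j\ne3}T_{3j1}=4\big((q-2)\tau+T_{131}\big).$$
Hence $(q-3)\tau=0$, so $\tau=0$. Equation (10) now reduces to $t_s=2\sum_{j\ne k}T_{kjk}s_j-c_ks_k$. This is linear in $s$, so $t_s=0$.

**Step D: conclusion.** Steps B and C show that every $\phi_i$ is zero. By (7), $L$ vanishes on $u_i\,\mathbb R[z]_3$. It also vanishes on $u_iu_j\,\mathbb R[x]_2$, so $L(g)=L(g(w_0,\dots,w_d))$ for every quartic $g$. By (8) and Lemma 1, $L$ vanishes on $\mathcal K\cdot\mathbb R[z]_2$.

By (6), $L$ is therefore determined by its values on the monomials $z_0^2z_az_b$. If $a=b$, this monomial is congruent to $z_0^4$. If $a\ne b$, choose a point $c$ off the line through $a$ and $b$. Then $z_0^2z_az_b\equiv z_c\cdot z_az_bz_c\equiv0$. Thus $L=L(x_0^4)\bar L$. ∎

## Appendix B Proof of Theorem 3

Put $\delta=10^{-8}$. We use the following case of a theorem of Barber, Kühn, Lo, Osthus and Taylor [2, Theorem 1.2(ii)].

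> For all large $q$, consider a 4-partite graph with parts of size $q$ in which each vertex has equally many neighbors, at least $(1-\delta)q$, in each of the other three parts. Its edges can be partitioned into copies of $K_4$.

For the complete 4-partite graph, this goes back to Chowla, Erdős and Straus [7]. Throughout, $r$ is sufficiently large.

**Step A: the long lines.** Since $\log10/\log4$ is irrational, there is a constant $k_0$ such that the numbers $4^i10^k$, with $i\ge0$ and $0\le k\le k_0$, meet every interval $[y,(1+\delta^2/20)y]$ with $y$ large. Let $\rho\in\{1,2,3\}$ be congruent to $r$ modulo $3$. Choose $q=\rho\,4^i10^k$ with $k\le k_0$ and
$$(1-\delta^2/10)\sqrt{r/3}\le q\le(1-\delta^2/20)\sqrt{r/3}.$$
Then $q$ and $r$ agree modulo $3$, and
$$r=3q^2+4q-3+3\nu\tag{12}$$
for an integer $\nu$ with $3\le\nu\le\delta^2q^2/4$.

Write $q=2^jq'$ with $q'=20^k$ or $q'=12\cdot20^k$. As $r\to\infty$, the factor $q'$ stays bounded and $j\to\infty$. Hadamard matrices of orders $12$ and $20$ exist [11], so Kronecker products give one of order $q'$.

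The point set is the disjoint union of four copies $Z_1,\dots,Z_4$ of $\mathbb F_2^j\times\{1,\dots,q'\}$, so $N=4q$. Each $Z_i$ is a line. Its Hadamard matrix is the Kronecker product of the character table of $\mathbb F_2^j$ with a Hadamard matrix of order $q'$. Let $t\in\mathbb F_2^j$ act on points by translating the first coordinate. Evaluating at the rows shows that
$$z_az_{a'}-z_{a+t}z_{a'+t}\in\mathcal K\qquad(a,a'\in Z_i).\tag{13}$$

**Step B: the short lines.** Let $A=A_0\times\{1,\dots,q'\}$, where $A_0\subset\mathbb F_2^j$ has $\lfloor\delta2^j\rfloor$ elements. Set aside three elements of $A$ and identify them with $\mathbb Z_3$. On the remaining elements, choose a bipartite graph $F$ with $\nu/2$ edges if $\nu$ is even, and $(\nu-3)/2$ edges if $\nu$ is odd. This is possible because $\nu/2\le\delta^2q^2/8$ and $|A|=(1+o(1))\delta q$.

Define a 4-partite graph $G$ on the points as follows.

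- For $i\ne i'$, join the copy of $\alpha$ in $Z_i$ to the copy of $\beta$ in $Z_{i'}$ whenever $\alpha\beta$ is an edge of $F$.
- If $\nu$ is odd, also join the copy of $\alpha\in\mathbb Z_3$ in $Z_i$ to the copy of $\alpha+1$ in $Z_{i'}$, for all $i<i'$.

The first rule gives a bipartite graph. The second uses different vertices, and a 3-cycle there would require $\alpha+2=\alpha+1$. So $G$ has no 3-cycle. It has $\nu$ edges between any two parts, and each vertex has equally many neighbors, at most $\delta q$, in each other part.

By the cited theorem, the 4-partite complement of $G$ splits into $q^2-\nu$ copies of $K_4$. We take these as lines of size four, and the $6\nu$ edges of $G$ as lines of size two. Any two points now lie on exactly one line. By (12), the rank is
$$1+4(q-1)+3(q^2-\nu)+6\nu=r.$$
The number of Boolean forms up to sign satisfies
$$3(q^2-\nu)\le M\le4q+3q^2+4\Big(1+q+\binom q2\Big)=5q^2+6q+4.$$
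Since $3q^2\le r\le4q^2$, we get $r/2\le M\le2r$.

**Step C: random signs.** Give the lines of size two arbitrary Hadamard matrices. For each line $\Lambda=\{a,b,c,e\}$ of size four, draw an independent uniform sign $\epsilon_\Lambda$ and set $D_\Lambda=\operatorname{diag}(-\epsilon_\Lambda,1,1,1)$. For every ordering of its points,
$$z_az_b-\epsilon_\Lambda z_cz_e\in\mathcal K.\tag{14}$$

A *move* replaces two points of a triangle using (13) or (14). The result is again a triangle, and moves are reversible. The *parity vector* of a walk of moves records, modulo two, how often each line of size four is used.

The parity vectors of closed walks at a triangle $T$ form a vector space $W_T$ over $\mathbb F_2$. If $\prod_\Lambda\epsilon_\Lambda^{v_\Lambda}=-1$ for some $v\in W_T$, then the monomial of $T$ is congruent to its own negative, so it lies in $\mathcal K\cdot\mathbb R[z]_1$. The probability that no such $v$ exists is $1/|W_T|$.

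Call a triangle *anchored* if two of its points lie in the same $Z_i$. Any other triangle has a side on a line of size four, because $G$ has no 3-cycle. The move on that side produces an anchored triangle. There are fewer than $N^3$ triangles. By a union bound, some choice of signs is therefore frustrated provided that
$$|W_T|>N^3\quad\text{for every anchored triangle }T.\tag{15}$$

**Step D: counting walks.** Let $\{a,a',b\}$ be anchored, with $a,a'\in Z_i$. Choose $t$ so that neither $a+t$ nor $a'+t$ lies in the copy of $A$. There are at least $(1-2\delta)2^j$ such $t$. Apart from $Z_i$, every line through either of these two points has size four. A *round* consists of three moves, in which ties in the naming of points are broken by a fixed order.

1. Translate to $\{a+t,a'+t,b\}$.
2. Use the line $\Lambda_t=\{a'+t,b,c,e\}$ to reach $\{a+t,c,e\}$.
3. Use the line $\Lambda_t'$ through $a+t$ and $c$ to replace these two points.

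One of the two new points lies in the same part as $e$, so the round ends at an anchored triangle.

A line of size four meets $Z_i$ exactly once. Hence $\Lambda_t\ne\Lambda_t'$, and each of these lines determines $t$.

Starting from $T$, perform seven rounds without reusing a line of size four. In each round, the at most $12$ earlier lines exclude at most $24$ values of $t$, which leaves at least $2^{j-1}$ choices. We obtain at least $2^{7(j-1)}$ walks. Each uses $14$ distinct lines of size four and is determined by their ordered list. Since $N=4q'2^j$ with $q'$ bounded, the number of distinct parity vectors is at least
$$2^{7(j-1)}/14!>N^6.$$
Walks from $T$ with the same endpoint have parity vectors in the same coset of $W_T$, and there are fewer than $N^3$ endpoints. This proves (15) and the theorem. ∎
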